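\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

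\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Near-Minimax Multitask Tracking\\ at Every Node of a Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each node of a multitask network would like cooperation to be organized around its own task, yet all nodes share the same links. We study how much these interests conflict. The nodes take linear measurements in Gaussian noise, with measurement matrices that may be singular, and the tasks vary over space and time within prescribed concave bounds. The benchmark for a node is the minimax error that it could reach if the network served it alone, with unlimited bandwidth and one hop per time instant. We construct a strategy, designed offline, that sends at most two vectors per link and instant, and whose root-mean-square error is at most $50$ times the benchmark at all nodes simultaneously. This holds on every connected graph when all links have the same dissimilarity, and under a no-shortcut condition otherwise. If the bounds are known only up to a common scale, the loss is logarithmic in the range of that scale. For equal link dissimilarities and measurement matrices that are well conditioned or zero, a further strategy needs no knowledge of the bounds. On deterministic tasks, and within its memory horizon, it pays the smallest possible price for self-tuning, up to factors that depend on the conditioning. Without a conditioning assumption, this price is unbounded even for two nodes.
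\end{abstract}

\section{Introduction}

Adaptive networks estimate and track parameters from streaming data through local exchanges~\cite{Cattivelli2010}. In the multitask setting of Chen, Richard and Sayed~\cite{Chen2014}, neighboring nodes have related but different parameter vectors, so that cooperation reduces variance and introduces bias. The right compromise differs from node to node. For this reason, \cite{Chen2014} lets each cluster pursue its own objective, with asymmetric regularization weights. It closes by asking how nodes could choose these weights, and find the clusters, by themselves. Its spectrum sensing application also goes beyond its theory: some devices receive no usable signal from a transmitter and cannot identify their task alone.

Later work has studied other regularizers~\cite{Nassif2016}, the bias--variance tradeoff of Laplacian regularization~\cite{Nassif2020b}, rules for detecting neighbors with a common task~\cite{Zhao2015,Chen2015}, and the estimation of a task graph from the iterates~\cite{Wan2025,Wan2026}; see~\cite{Nassif2020a} for an overview. These works evaluate given recursions. Comparisons with all possible estimators are available when the data are centralized. They include minimax linear estimation~\cite{Verdu1984,Donoho1994,Juditsky2018}, pointwise adaptation to unknown smoothness~\cite{Lepski1990,KLP2001,Kpotufe2013}, and the possibilities and limits of adaptation in multitask learning~\cite{Duan2023,Hanneke2022,Hanneke2026}. A centralized method may form a different combination of the raw data for each node. A network whose links carry a few vectors per instant cannot in general do so.

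This leaves a basic question. Each node has its own performance limit, which it would reach if all other nodes worked for it. Can one low-bandwidth strategy bring every node close to its limit at once, and can it tune itself? We are not aware of an earlier guarantee of this kind on general graphs. For linear measurements in Gaussian noise, we prove the following.
\begin{itemize}
\item A strategy with two vectors per link is within a factor $50$ of every node's minimax root-mean-square (RMS) error (Theorems~\ref{th:lower} and~\ref{th:main}). The factor does not depend on the network, the dimension, the noise levels or the rates of variation, and nodes may be individually unobservable. The only topological requirement is Assumption~\ref{as:short}, which always holds when the links have equal dissimilarities. The result extends to LMS filters with Gaussian regressors under slow adaptation (Corollary~\ref{co:lms}).
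\item In the same generality, an unknown common scale of the variations costs a factor that is logarithmic in its range (Theorem~\ref{th:scale}).
\item For equal link dissimilarities and well-conditioned or zero measurement matrices, each node can choose both its range of cooperation and its step-size from the data. For deterministic tasks, and within the memory horizon of the filters, we determine the price of this autonomy at every node of every graph, up to constants that depend on the conditioning (Theorems~\ref{th:oracle} and~\ref{th:price}).
\end{itemize}
The first strategy is an extreme form of the asymmetric clustered architecture of~\cite{Chen2014}. Disjoint clusters pool their data, and their estimates spread along one-way links. It rests on a locality principle: if the data near a node cannot deliver accuracy $r$, then no strategy can deliver accuracy better than $r/\sqrt5$, whatever the measurement matrices.

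Several of our tools are borrowed. The use of least favorable Gaussian laws for second-moment classes is classical~\cite{Verdu1984}. The greedy choice of disjoint balls comes from facility location and density nets~\cite{Mettu2003,Chan2006}, and aggregation along trees is standard~\cite{Madden2002,Vogels2021}. The selection rule follows~\cite{KLP2001,GL2011}, and the logarithmic lower bound uses the argument of~\cite{Lepski1990,Brown1996}.

Section~\ref{sec:model} describes the model. Section~\ref{sec:problem} defines the limit of a node and a local substitute for it. The algorithms are given in Section~\ref{sec:algo} and analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:examples} shows by examples that tuning the usual multitask recursion does not suffice, and that our two structural assumptions cannot be dropped. Section~\ref{sec:conclusion} lists open questions.

\section{Network model and task variations}
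\label{sec:model}

Vectors and matrices are written in boldface. We use the following symbols.
\begin{center}
\begin{tabular}{ll}
$\|\cdot\|$, $\|\cdot\|_F$ & Euclidean or spectral norm; Frobenius norm.\\
$\rms{\bv}$ & $(E\|\bv\|^2)^{1/2}$.\\
$x_+$ & $\max\{x,0\}$.\\
$|P|$, $\delta(P)$ & Number of links and total length of a path $P$.\\
$h(k,\ell)$, $\Delta(k,\ell)$ & Minima of $|P|$ and of $\delta(P)$ over the paths from $k$ to $\ell$.
\end{tabular}
\end{center}

The network is a connected undirected graph with $N$ nodes. Node $k$ tracks a vector $\bw_k^\star(n)\in\mathbb{R}^L$ and observes
\begin{equation}
\label{eq:model}
\bd_k(n)=\bX_k\,\bw_k^\star(n)+\bz_k(n).
\end{equation}
We take $n\in\mathbb{Z}$, so that errors are steady-state errors. The vectors $\bz_k(n)$ are standard Gaussian, independent over nodes and time, and independent of the tasks. The $L\times L$ matrices $\bX_k$ are known. They may be singular or zero, provided that $\sum_k\bX_k^\top\bX_k\succ0$. Any number of measurements, with any nonsingular noise covariance, reduces to~\eqref{eq:model} by whitening and passing to a sufficient statistic. Random regressors are treated in Corollary~\ref{co:lms}.

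Each link has a length $\delta_{k\ell}\ge0$, which expresses how dissimilar its two tasks may be. Links of length zero join nodes with a common task. Thus the single-task, multitask and clustered networks of~\cite{Chen2014} can all be described in this way.

\begin{assumption}[Task variations]
\label{as:tasks}
The tasks are deterministic, or random with finite second moments, and for all $k,\ell,m,n$,
\begin{equation}
\label{eq:class}
\rms{\bw_k^\star(n)-\bw_\ell^\star(n)}\le\phi(\Delta(k,\ell)),\qquad
\rms{\bw_k^\star(n)-\bw_k^\star(m)}\le\omega(|n-m|).
\end{equation}
Here $\phi$ and $\omega$ are concave increasing bijections of $[0,\infty)$.
\end{assumption}

We denote this class of tasks by $\cT(\phi,\omega)$. A drift of bounded speed corresponds to $\omega(t)=\nu t$, and a random walk to $\omega(t)=\nu\sqrt t$. By concavity, $\phi$ is subadditive and $\phi(xa)\le\max\{1,x\}\,\phi(a)$. The same holds for $\omega$.

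\begin{assumption}[No shortcuts]
\label{as:short}
Any two nodes $k,\ell$ are joined by a path $P$ with
\begin{equation}
\max\{\phi(\delta(P)),\,\omega(|P|)\}=\max\{\phi(\Delta(k,\ell)),\,\omega(h(k,\ell))\}.
\end{equation}
\end{assumption}

This assumption holds in each of the following cases.
\begin{enumerate}
\item[(a)] All links have the same length, and the graph is arbitrary.
\item[(b)] The graph is a tree, and the lengths are arbitrary.
\item[(c)] $\phi(x)=x$ and every link has $\delta_{k\ell}\ge\omega(1)$. That is, the drift over one instant does not exceed the dissimilarity allowed between neighbors.
\item[(d)] $\phi(x)=x$, and the nodes are grouped into clusters whose internal links have length zero. Any two nodes of a cluster are joined inside it by a path with $h(k,\ell)\le D$ links. The links between clusters have length at least $\omega(2D+1)$.
\end{enumerate}
In (a) and (b), and within a cluster in (d), one path minimizes both $|P|$ and $\delta(P)$. In (c), every path has $\omega(|P|)\le\delta(P)$. Between clusters in (d), there is a path of minimum length with $q\ge1$ inter-cluster links and at most $(q+1)D+q\le q(2D+1)$ links in all, so again $\omega(|P|)\le\delta(P)$.

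\section{Problem formulation}
\label{sec:problem}

\subsection{Performance limit of a node}

A message sent at time $n$ reaches a neighbor at time $n+1$. Whatever the bandwidth, the estimate $\bw_k(n)$ can therefore depend only on the data
\begin{equation}
\label{eq:cone}
\{\bd_\ell(m):\ m\le n-h(k,\ell),\ 1\le\ell\le N\}.
\end{equation}
We define the limit of node $k$ as
\begin{equation}
\label{eq:limit}
\cE_k=\inf_{\bw_k(n)}\ \sup_{\cT(\phi,\omega)}\ \rms{\bw_k(n)-\bw_k^\star(n)},
\end{equation}
where the infimum is over all measurable functions of~\eqref{eq:cone}. Its square is the minimax mean-square deviation (MSD) of node $k$, and it does not depend on $n$. The infimum is taken separately for each node. Our aim is to approach all $N$ limits with one strategy.

\subsection{Local problem and accuracy levels}

For a target accuracy $r>0$, let
\begin{equation}
a_r=\phi^{-1}(r),\qquad T_r=\omega^{-1}(r),\qquad \mu_r=1/\lceil T_r\rceil,
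\end{equation}
\begin{equation}
\cU_k(r)=\{\ell:\ \Delta(k,\ell)<a_r,\ h(k,\ell)<T_r\}.
\end{equation}
The set $\cU_k(r)$ contains the nodes whose data are similar enough, and arrive soon enough, to be useful at accuracy $r$. Call a family of random vectors $\bu=(\bu_1,\dots,\bu_N)$ an \emph{admissible field} if $\rms{\bu_\ell-\bu_j}\le\phi(\Delta(\ell,j))$ for all $\ell,j$. We associate with node $k$ the convex problem
\begin{equation}
\label{eq:local}
\begin{split}
J_k(r)=\min_{\{\bW_\ell\}}\ &\max_{\bu\ \mathrm{admissible}}\
E\Big\|\sum_{\ell\in\cU_k(r)}\bW_\ell\bX_\ell(\bu_\ell-\bu_k)\Big\|^2
+\mu_r\sum_{\ell\in\cU_k(r)}\|\bW_\ell\|_F^2\\
&\text{subject to}\ \sum_{\ell\in\cU_k(r)}\bW_\ell\bX_\ell=\bI,
\end{split}
\end{equation}
with $J_k(r)=\infty$ if the constraint is infeasible. The inner maximum involves only the second-moment matrix of $(\bu_\ell-\bu_k)_\ell$, so it is a semidefinite program.

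The \emph{level} of node $k$ is
\begin{equation}
r_k=\min\{r\in2^{\mathbb{Z}}:\ J_k(r)\le r^2\}.
\end{equation}
This minimum exists. For small $r$, we have $\cU_k(r)=\{k\}$ and $\mu_r=1$, so $J_k(r)$ is a positive or infinite constant. For large $r$, the set $\cU_k(r)$ is the whole network and $J_k(r)$ is bounded.

\section{Adaptive algorithms}
\label{sec:algo}

\subsection{Known variations}

The design is computed once, from the graph, the link lengths, the matrices $\bX_k$ and the functions $\phi,\omega$. Let $D_r$ be the shortest-path distance for the link costs $\delta_{k\ell}/a_r+1/T_r$. It is nonincreasing in $r$. Let
\begin{equation}
\cB_k=\{\ell:\ D_{r_k}(k,\ell)\le2\}.
\end{equation}
Assumption~\ref{as:short} gives $\cU_k(r_k)\subseteq\cB_k$.

\emph{Clusters.} Scan the nodes in order of nondecreasing $r_k$. Declare $k$ a \emph{head} if $\cB_k$ is disjoint from the sets $\cB_c$ of all earlier heads. The cluster of a head $c$ is $\cB_c$, equipped with a $D_{r_c}$-shortest-path tree rooted at $c$. Every link costs at least $1/T_{r_c}$, so the depth of this tree satisfies
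\begin{equation}
\label{eq:depth}
H_c\le2T_{r_c}.
\end{equation}
Each member $\ell$ is given the step-size $\mu=\mu_{r_c}$ and the matrix $\bW_\ell$ from a minimizer of $J_c(r_c)$. We set $\bW_\ell=\boldsymbol{0}$ outside $\cU_c(r_c)$.

\emph{Leaders.} Initially no node is attached. For each $r\in2^{\mathbb{Z}}$ from $\min_kr_k$ to $\max_kr_k$, perform two steps.
\begin{enumerate}
\item Every unattached head of level $r$ is attached and becomes a \emph{root}.
\item Every unattached node within $D_r$-distance $4$ of the set attached so far is joined to that set by a shortest-path forest. It is then attached, and its parent in the forest is its \emph{leader}.
\end{enumerate}
We show in Theorem~\ref{th:main} that every node is eventually attached.

\medskip
\noindent\textbf{Algorithm 1 (Clustered adaptation with one-way links).}
\begin{itemize}
\item \emph{Adapt.} Each cluster member runs
\begin{equation}
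\label{eq:adapt}
\bpsi_\ell(n)=\bpsi_\ell(n-1)+\mu\,[\bd_\ell(n)-\bpsi_\ell(n-1)].
\end{equation}
\item \emph{Combine.} At each multiple $n_0$ of $\max\{H_c,1\}$, each member of $\cB_c$ loads a register with $\bW_\ell\bpsi_\ell(n_0)$. At time $n_0+H_c-j$, each member at depth $j\ge1$ sends its register to its parent in the cluster tree, which adds it to its own. At time $n_0+H_c$, before reloading, the head holds $\sum_\ell\bW_\ell\bpsi_\ell(n_0)$.
\item \emph{Relay.} A root takes its latest completed sum as $\bw_c(n)$. Every other node $k$ sets $\bw_k(n)=\bw_{k'}(n-1)$, where $k'$ is its leader.
\end{itemize}
The clusters are disjoint. Hence each link carries at most two vectors of length $L$ per instant, and each node updates at most three such vectors.

\subsection{Unknown variations}

When the variations are unknown, each node holds several candidate estimates $\hat\bw_p$ and chooses among them at every instant. The index $p$ ranges over a finite box in $\mathbb{Z}$ or $\mathbb{Z}^2$, and $p\wedge q$ denotes the componentwise minimum. Given thresholds $\pi_p\ge0$ that are nondecreasing in each component of $p$, the node outputs $\hat\bw_{\hat p}$, where
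\begin{equation}
\label{eq:select}
\hat p=\arg\min_p\{\Gamma(p)+2\pi_p\},\qquad
\Gamma(p)=\max_q\big(\|\hat\bw_{p\wedge q}-\hat\bw_q\|-2\pi_q\big)_+ .
\end{equation}

Suppose first that the tasks lie in $\cT(\theta\phi,\theta\omega)$ for an unknown $\theta\in[1,2^K]$.

\medskip
\noindent\textbf{Algorithm 2 (Unknown scale).} For $i=0,\dots,K$, run Algorithm~1 designed for $(2^i\phi,2^i\omega)$. Let $\hat\bw_i$ be its output at node $k$, and let $\sigma_i$ be the RMS value of this output when the tasks are zero, which is known from the design. Apply~\eqref{eq:select} with $\pi_i=(1+2\sqrt i)\max_{i'\le i}\sigma_{i'}$.
\medskip

To dispense with $\phi$ and $\omega$ altogether, we need a further condition.

\begin{assumption}[Conditioning]
\label{as:cond}
All links have length one, and there are known numbers $m_k\ge0$ and some $\kappa\ge1$ such that $m_k\bI\preceq\bX_k^\top\bX_k\preceq\kappa\,m_k\bI$ for all $k$.
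\end{assumption}

The masses $m_k$ may be very unequal, and nodes without data are allowed. Let $M=\sum_km_k$ and $S=\lceil\log_2(M/m_{\min})\rceil$, where $m_{\min}$ is the least nonzero mass. For identical nodes, $S=\lceil\log_2N\rceil$. For $i=0,\dots,S$, let $\varrho_k(i)$ be the least radius of a hop ball centered at $k$ whose mass is at least $2^{-i}M$.

For each $i$, scan the nodes in order of nondecreasing $\varrho_k(i)$. Declare a node a head if its ball is disjoint from those of the earlier heads, and equip that ball with a breadth-first tree. The ball of any node $k$ meets the ball of a head whose radius is no larger. Hence
\begin{equation}
\label{eq:f}
f_i(k):=\min_{\text{heads }c}\{h(k,c)+\varrho_c(i)\}\le3\varrho_k(i).
\end{equation}
A head with $f_i(c)=\varrho_c(i)$ is a root. Any other node $k$ has a neighbor $k'$ with $f_i(k')=f_i(k)-1$, and takes it as its leader. Finally, fix a memory horizon $2^K$ and let $v_0=2^{-K}/M$.

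\medskip
\noindent\textbf{Algorithm 3 (Self-tuned range and step-size).} For each $i=0,\dots,S$:
\begin{itemize}
\item \emph{Combine.} Each member of the ball of a head computes
\begin{equation}
\bs_{\ell,i}(n)=m_\ell\bX_\ell^{-1}\bd_\ell(n)+\sum_{\text{children }\ell'}\bs_{\ell',i}(n-1).
\end{equation}
The first term is omitted if $m_\ell=0$.
\item \emph{Relay.} A root $c$ sets $\by_{c,i}(n)$ equal to $\bs_{c,i}(n)$ divided by the mass of its ball. Every other node sets $\by_{k,i}(n)=\by_{k',i}(n-1)$.
\item \emph{Adapt.} For $j=0,\dots,K$, node $k$ runs
\begin{equation}
\hat\bw_{ij}(n)=\hat\bw_{ij}(n-1)+2^{j-K}\,[\by_{k,i}(n)-\hat\bw_{ij}(n-1)].
\end{equation}
\end{itemize}
Node $k$ then applies~\eqref{eq:select} with $\pi_{ij}=(2^{i+j}v_0)^{1/2}(\sqrt L+2\sqrt{i+j})$.
\medskip

Algorithms~2 and~3 send at most $2(K+1)$ and $2(S+1)$ vectors per link and instant, respectively. Algorithm~3 stores $O((S+1)(K+1))$ vectors per node.

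\section{Mean-square error performance analysis}
\label{sec:analysis}

\subsection{Limits of cooperation}

We first show that a failure of the local problem is witnessed by a field that is large at node $k$ but lies below the noise level.

\begin{lemma}[Hidden field]
\label{le:field}
Suppose that $J_k(r)>r^2$, and let $\bX_\cU$ be the matrix that maps $\bu$ to $(\bX_\ell\bu_\ell)_{\ell\in\cU_k(r)}$. There is a zero-mean Gaussian admissible field $\bu$, with covariance $\bSig$, such that
\begin{equation}
\label{eq:field}
\rms{\bu_k}=r,\qquad \bX_\cU\bSig\bX_\cU^\top\preceq\mu_r\bI .
\end{equation}
\end{lemma}

\begin{IEEEproof}
The second-moment matrices of $(\bu_\ell-\bu_k)_\ell$ over all admissible fields form a compact convex set. Each of them is the covariance of a zero-mean Gaussian admissible field $\bv$ with $\bv_k=\boldsymbol{0}$. Let $F_{\bv}(\bW)$ be the objective in~\eqref{eq:local} at this field. It is affine in the covariance and convex in $\bW$. By the minimax theorem~\cite{Sion1958}, there is one $\bv$ such that $F_{\bv}(\bW)>r^2$ for every feasible $\bW$. If no $\bW$ is feasible, take $\bv=\boldsymbol{0}$.

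Let $\bu'_\ell=\bv_\ell+\sqrt t\,\bg$ and $\by=\bX_\cU\bu'+\sqrt{\mu_r}\,\bz$, where $\bg$ and $\bz$ are standard Gaussian and $\bv,\bg,\bz$ are independent. The field $\bu'$ is admissible. Conditional means of Gaussian vectors are linear, so
\begin{equation}
E\big\|\bu'_k-E[\bu'_k\,|\,\by]\big\|^2
=\min_{\bW}\Big\{F_{\bv}(\bW)+t\,\Big\|\sum_\ell\bW_\ell\bX_\ell-\bI\Big\|_F^2\Big\},
\end{equation}
with no constraint on $\bW$. If this value were at most $r^2$ for all $t$, the minimizers would be bounded. A limit point as $t\to\infty$ would then be feasible with $F_{\bv}\le r^2$, which is impossible. So fix $t$ for which the value exceeds $r^2$.

Consider the residual $\bu''=\bu'-E[\bu'\,|\,\by]$. Subtracting conditional means does not increase the RMS value of any difference, so $\bu''$ is admissible. Moreover, $\bX_\cU\bu''=-\sqrt{\mu_r}\,(\bz-E[\bz\,|\,\by])$ has covariance at most $\mu_r\bI$. Multiplying $\bu''$ by $r/\rms{\bu''_k}<1$ gives~\eqref{eq:field}.
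\end{IEEEproof}

\begin{theorem}[Locality of the limit]
\label{th:lower}
Under model~\eqref{eq:model} and Assumption~\ref{as:tasks}, $J_k(r)>r^2$ implies $\cE_k\ge r/\sqrt5$. In particular,
\begin{equation}
\label{eq:lower}
\cE_k\ge\frac{r_k}{2\sqrt5}.
\end{equation}
If $\omega(h(k,\ell))\le\phi(\Delta(k,\ell))$ for all $\ell$, as in case (c), these bounds also hold for a fusion center that receives all data without delay.
\end{theorem}

\begin{IEEEproof}
Fix the time $n$, take $\bu$ from Lemma~\ref{le:field}, and define
\begin{equation}
\label{eq:cutoff}
\chi_\ell=\Big(1-\frac{\phi(\Delta(k,\ell))}{r}\Big)_+,\qquad
\tau_m=\Big(1-\frac{\omega(|n-m|)}{r}\Big)_+ .
\end{equation}
Subadditivity gives $|\chi_\ell-\chi_j|\le\phi(\Delta(\ell,j))/r$ and $|\tau_m-\tau_{m'}|\le\omega(|m-m'|)/r$.

We claim that the tasks $\bw_\ell^\star(m)=\frac12\chi_\ell\tau_m\bu_\ell$ belong to $\cT(\phi,\omega)$. If $\chi_\ell>0$, then
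\[
\rms{\bu_\ell}\le r+\phi(\Delta(k,\ell))=r(2-\chi_\ell).
\]
Hence $\rms{\chi_\ell\bu_\ell}\le r$, which gives the temporal bound in~\eqref{eq:class}. For the spatial bound, we may assume that $\chi_\ell\ge\chi_j$ and $\chi_\ell>0$. Then
\begin{equation}
\begin{split}
\rms{\chi_\ell\bu_\ell-\chi_j\bu_j}
&\le(\chi_\ell-\chi_j)\rms{\bu_\ell}+\chi_j\rms{\bu_\ell-\bu_j}\\
&\le(2-\chi_\ell+\chi_j)\,\phi(\Delta(\ell,j))\le2\,\phi(\Delta(\ell,j)),
\end{split}
\end{equation}
which proves the claim.

A datum $\bd_\ell(m)$ in~\eqref{eq:cone} depends on $\bu$ only if $\Delta(k,\ell)<a_r$ and $h(k,\ell)\le n-m<T_r$. Thus $\ell\in\cU_k(r)$, and each such node contributes at most $1/\mu_r$ instants. The information matrix of these data about $\bu$ therefore satisfies $\bF\preceq\bX_\cU^\top\bX_\cU/(4\mu_r)$. By~\eqref{eq:field}, $\bSig^{1/2}\bF\bSig^{1/2}\preceq\frac14\bI$. The conditional covariance of $\bu$ given the data is then
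\begin{equation}
\label{eq:post}
\bSig^{1/2}\big(\bI+\bSig^{1/2}\bF\bSig^{1/2}\big)^{-1}\bSig^{1/2}\succeq\tfrac45\bSig .
\end{equation}
Since $\bw_k^\star(n)=\bu_k/2$, every estimate has MSD at least $r^2/5$. Taking $r=r_k/2$ gives~\eqref{eq:lower}.

Under the last condition of the theorem, $\Delta(k,\ell)<a_r$ already implies $\ell\in\cU_k(r)$. The same argument then applies to all data with $m\le n$.
\end{IEEEproof}

\subsection{Tracking with known variations}

\begin{theorem}[Simultaneous near-optimality]
\label{th:main}
Assume model~\eqref{eq:model} and Assumptions~\ref{as:tasks} and~\ref{as:short}. At every node $k$ and time $n$, Algorithm~1 satisfies
\begin{equation}
\sup_{\cT(\phi,\omega)}\rms{\bw_k(n)-\bw_k^\star(n)}\le11\,r_k\le50\,\cE_k .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Consider first a root $c$. Write $r=r_c$, $\mu=\mu_r$ and $\gamma_t=\mu(1-\mu)^t$ for $t\ge0$. The weights $\gamma_t$ sum to one, have mean $1/\mu-1<T_r$, and satisfy $\sum_t\gamma_t^2\le\mu$. The sum held at time $n$ was loaded at a time $n_0$ with $0\le n-n_0\le2H_c$. By the constraint in~\eqref{eq:local},
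\begin{equation}
\label{eq:split}
\begin{split}
\bw_c(n)-\bw_c^\star(n)
={}&\sum_t\gamma_t\sum_\ell\bW_\ell\bX_\ell\,[\bw_\ell^\star(n_0-t)-\bw_c^\star(n_0-t)]\\
&+\sum_t\gamma_t\sum_\ell\bW_\ell\,\bz_\ell(n_0-t)
+\sum_t\gamma_t\,[\bw_c^\star(n_0-t)-\bw_c^\star(n)].
\end{split}
\end{equation}
At each instant the tasks form an admissible field. By convexity, the mean square of the first term is at most the maximum in~\eqref{eq:local}. The second term is uncorrelated with it, and has mean square at most $\mu\sum_\ell\|\bW_\ell\|_F^2$. Their sum thus has mean square at most $J_c(r)\le r^2$. By concavity and~\eqref{eq:depth}, the third term has RMS value at most $\omega(2H_c+T_r)\le\omega(5T_r)\le5r$. Therefore
\begin{equation}
\label{eq:root}
\rms{\bw_c(n)-\bw_c^\star(n)}\le6r_c .
\end{equation}

Now let $k$ be any node. By the greedy construction, $\cB_k$ meets $\cB_{c'}$ for some head $c'$ with $r_{c'}\le r_k$, possibly $c'=k$. Since $D_{r_k}\le D_{r_{c'}}$, we have $D_{r_k}(k,c')\le4$. The head $c'$ is attached at the latest in step 1 of level $r_{c'}$. Hence $k$ is attached at the latest at level $r_k$.

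Follow the leaders from $k$ to a root $c$, and call this path $P$. It consists of segments created at strictly decreasing levels, all between $r_c$ and $r_k$. These levels are powers of two, so their sum is at most $2r_k-r_c$. For a segment $P'$ of level $r$, the numbers $x=\delta(P')/a_r$ and $y=|P'|/T_r$ satisfy $x+y\le4$. Hence
\begin{equation}
\phi(\delta(P'))+\omega(|P'|)\le(\max\{1,x\}+\max\{1,y\})\,r\le5r .
\end{equation}
Subadditivity now gives $\phi(\delta(P))+\omega(|P|)\le5(2r_k-r_c)$. Since $\bw_k(n)=\bw_c(n-|P|)$, relations~\eqref{eq:class} and~\eqref{eq:root} yield
\begin{equation}
\rms{\bw_k(n)-\bw_k^\star(n)}\le6r_c+5(2r_k-r_c)\le11r_k .
\end{equation}
We conclude with~\eqref{eq:lower} and $22\sqrt5<50$.
\end{IEEEproof}

The matrices $\bW_\ell\bX_\ell$ can be very large when nodes are poorly observable. This is why all members of a cluster load their registers at the same instant: the drift then enters~\eqref{eq:split} without being multiplied by these matrices.

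The scalar regression model of~\cite{Chen2014} is covered in the regime where the excess error of each filter stays below the noise power.

\begin{corollary}[LMS implementation]
\label{co:lms}
Let Assumptions~\ref{as:tasks} and~\ref{as:short} hold. Suppose that node $k$ observes $\bx_k(n)$ and $d_k(n)=\bx_k^\top(n)\bw_k^\star(n)+z_k(n)$, where $\bx_k(n)\sim\mathcal{N}(\boldsymbol{0},\bX_k^2)$, $\bX_k\succeq0$ and $z_k(n)\sim\mathcal{N}(0,1)$. Assume that all regressors and noises are mutually independent and independent of the tasks, and define $\cE_k$ for these data. Replace~\eqref{eq:adapt} by
\begin{equation}
\bpsi_\ell(n)=\bpsi_\ell(n-1)+\mu\,\bg_\ell(n)[d_\ell(n)-\bg_\ell^\top(n)\bpsi_\ell(n-1)],\qquad \bpsi_\ell(0)=\boldsymbol{0},
\end{equation}
where $\bg_\ell(n)=\bX_\ell^\dagger\bx_\ell(n)$ and $\dagger$ denotes the pseudo-inverse. If every cluster member satisfies $3\mu L+\|\bX_\ell\|^2\omega(1/\mu)^2\le1$, then $\limsup_n\rms{\bw_k(n)-\bw_k^\star(n)}\le53\,\cE_k$ for all $k$.
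\end{corollary}

\begin{IEEEproof}
In the proof of Theorem~\ref{th:lower}, the matrix $\bF$ becomes random, with the same mean. Matrix inversion is operator convex, so~\eqref{eq:post} holds in expectation and~\eqref{eq:lower} remains valid.

For the upper bound, drop the node index. Let $\bPi$ be the projector onto the range of $\bX$, and let $\be(n)=\bX\bw^\star(n)-\bpsi(n-1)$. The new recursion is~\eqref{eq:adapt} with $\bz(n)$ replaced by $\bzeta(n)=(\bg\bg^\top-\bPi)\be(n)+\bg z$. Given the tasks and the past, these vectors have zero mean and are independent across nodes. Their conditional covariance is $(1+\|\be\|^2)\bPi+\be\be^\top\preceq(1+2\|\be\|^2)\bI$. Thus $s_n=E\|\be(n)\|^2$ satisfies
\[
s_n\le\|\bX\|^2\omega(1/\mu)^2+o(1)+L\sum_{t=0}^{n-2}\gamma_t^2\,(1+2s_{n-1-t}).
\]
Since $2\mu L<1$, this sequence is bounded. Its upper limit $s$ obeys $s\le1-3\mu L+\mu L(1+2s)$, so $s\le1$. The noise term in~\eqref{eq:split} is therefore asymptotically at most three times its previous bound in mean square. The constant $11$ becomes $10+\sqrt3$, and $2\sqrt5\,(10+\sqrt3)<53$.
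\end{IEEEproof}

\subsection{Tracking with unknown variations}

We use the following form of the argument in~\cite{GL2011}.

\begin{lemma}[Selection]
\label{le:select}
Write $\hat\bw_q=\bar\bw_q+\bxi_q$ and $Z=\max_q(\|\bxi_q\|-\pi_q)_+$. Suppose that $p$ and $B$ satisfy $\|\bar\bw_p-\bw^\star\|\le B$, and $\|\bar\bw_{p\wedge q}-\bar\bw_q\|\le2B$ for all $q$. Then rule~\eqref{eq:select} gives
\begin{equation}
\|\hat\bw_{\hat p}-\bw^\star\|\le5\,(B+\pi_p+Z).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Since $\pi_{p\wedge q}\le\pi_q$, we have $\Gamma(p)\le2B+2Z$. Comparing both $\hat\bw_{\hat p}$ and $\hat\bw_p$ with $\hat\bw_{p\wedge\hat p}$ gives
\[
\|\hat\bw_{\hat p}-\hat\bw_p\|\le\Gamma(p)+2\pi_{\hat p}+\Gamma(\hat p)+2\pi_p\le2\Gamma(p)+4\pi_p .
\]
It remains to add $\|\hat\bw_p-\bw^\star\|\le B+\pi_p+Z$.
\end{IEEEproof}

All our candidates are linear in the data. We take $\bar\bw_q$ to be the part due to the tasks and $\bxi_q$ the part due to the noise. If $\bxi$ is zero-mean Gaussian, with $\rms{\bxi}\le s$ and covariance at most $v\bI$, Gaussian concentration gives $\Pr\{\|\bxi\|>s+x\sqrt v\}\le e^{-x^2/2}$. Integrating this tail, we obtain
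\begin{equation}
\label{eq:tail}
E\big(\|\bxi\|-s-2\sqrt{v\,i}\,\big)_+^2\le2v\,e^{-2i},\qquad i\ge0 .
\end{equation}

\begin{theorem}[Unknown scale]
\label{th:scale}
Assume model~\eqref{eq:model} and Assumption~\ref{as:short}, and let $\cE_k(\theta)$ be the limit~\eqref{eq:limit} for $\cT(\theta\phi,\theta\omega)$. There is a universal constant $C$ such that Algorithm~2 satisfies
\begin{equation}
\sup_{\cT(\theta\phi,\theta\omega)}\rms{\bw_k(n)-\bw_k^\star(n)}\le C\sqrt{K+1}\ \cE_k(\theta)
\end{equation}
for all $k$, all $n$ and all $\theta\in[1,2^K]$.
\end{theorem}

\begin{IEEEproof}
Assumption~\ref{as:short} is unchanged by scaling, and $\cE_k(\theta)$ is nondecreasing. Also $\cE_k(x\theta)\le x\,\cE_k(\theta)$ for $x\ge1$. To see this, divide the data by $x$, add independent noise to restore unit variance, apply an estimator for scale $\theta$, multiply by $x$, and average over the added noise.

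Let $p$ be the least index with $2^p\ge\theta$. For $i\ge p$, the tasks multiplied by $2^i/\theta$ lie in the class for which candidate $i$ was designed. By linearity and Theorem~\ref{th:main},
\[
\rms{\bar\bw_i-\bw_k^\star(n)}\le50\,\theta\,2^{-i}\,\cE_k(2^i)\le50\,\cE_k(\theta).
\]
So Lemma~\ref{le:select} applies with $B=\max_{i\ge p}\|\bar\bw_i-\bw_k^\star(n)\|$, and $\rms{B}\le50\sqrt{K+1}\,\cE_k(\theta)$.

Theorem~\ref{th:main} with zero tasks gives $\max_{i'\le i}\sigma_{i'}\le50\,\cE_k(2^i)$. Since $2^p\le2\theta$, we get $\pi_p\le100(1+2\sqrt K)\,\cE_k(\theta)$. Finally, \eqref{eq:tail} gives
\[
EZ^2\le2\cdot50^2\,\cE_k(1)^2\sum_{i\ge0}(4/e^2)^i,
\]
and this series converges. The three bounds prove the theorem.
\end{IEEEproof}

\begin{theorem}[Oracle inequality at every node]
\label{th:oracle}
Assume model~\eqref{eq:model} and Assumption~\ref{as:cond}. Let the tasks be deterministic, and let $\omega$ be any concave nondecreasing function such that $\|\bw_\ell^\star(n)-\bw_\ell^\star(m)\|\le\omega(|n-m|)$ for all $\ell,m,n$. Define
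\[
\phi_k(x)=\sup_m\ \max_{h(k,\ell)\le x}\|\bw_\ell^\star(m)-\bw_k^\star(m)\|.
\]
At every node $k$ and time $n$, Algorithm~3 satisfies
\begin{equation}
\label{eq:oracle}
\rms{\bw_k(n)-\bw_k^\star(n)}\le5\min_{i,j}\Big\{\phi_k(3\varrho_k(i))+\omega(3\varrho_k(i))+\omega(2^{K-j}-1)+\pi_{ij}\Big\}+10\sqrt{v_0}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
For index $i$, the leaders of $k$ reach a root $c$ after $f_i(k)-\varrho_c(i)$ steps. Hence
\[
\by_{k,i}(n)=\sum_\ell\lambda_\ell\,\bX_\ell^{-1}\bd_\ell(n-t_\ell),
\]
where the sum runs over the nodes of positive mass in the ball of $c$. The weights $\lambda_\ell$ are proportional to $m_\ell$ and sum to one. By~\eqref{eq:f}, the delays satisfy $h(k,\ell)\le t_\ell\le3\varrho_k(i)$.

The noise in this stream is independent over time, with covariance at most $(2^i/M)\bI$. So $\bxi_{ij}$ has covariance at most $2^{i+j}v_0\bI$, and~\eqref{eq:tail} gives
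\[
EZ^2\le2v_0\sum_{i,j\ge0}(2/e^2)^{i+j}\le4v_0 .
\]

Fix $p=(i,j)$, and let $\alpha=\phi_k(3\varrho_k(i))+\omega(3\varrho_k(i))$ and $\beta=\omega(2^{K-j}-1)$. We need two facts.
\begin{itemize}
\item For $i'\ge i$, the mean of $\by_{k,i'}(m)$ is within $\alpha$ of $\bw_k^\star(m)$ at every time $m$. Hence $\|\bar\bw_{ij'}-\bar\bw_{i'j'}\|\le2\alpha$ for every $j'$.
\item For every $i'$, the increments of $E\by_{k,i'}(m)$ are bounded by $\omega$. For $j'\ge j$, concavity shows that $\bar\bw_{i'j'}$ is within $\beta$ of $E\by_{k,i'}(n)$. Hence $\|\bar\bw_{i'j}-\bar\bw_{i'j'}\|\le2\beta$.
\end{itemize}
Passing from $q$ to $p\wedge q$ one component at a time, we find $\|\bar\bw_{p\wedge q}-\bar\bw_q\|\le2(\alpha+\beta)$. The same two facts give $\|\bar\bw_p-\bw_k^\star(n)\|\le\alpha+\beta$. Lemma~\ref{le:select} with $B=\alpha+\beta$ proves~\eqref{eq:oracle}.
\end{IEEEproof}

The spatial term in~\eqref{eq:oracle} is specific to node $k$. Suppose that $k$ lies in an unknown cluster that contains its ball of radius $3\varrho$. Then $\phi_k(3\varrho)=0$, and the node benefits from the mass of its ball of radius $\varrho$. No separation between the tasks of different clusters is required.

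We now show that this bound has the best possible order. Define
\begin{equation}
Q_k(r)=\lceil T_r\rceil\sum_{\ell\in\cU_k(r)}m_\ell,\qquad \epsilon_0=\sqrt{Lv_0}.
\end{equation}
The number $Q_k(r)$ measures the information useful to node $k$ at accuracy $r$. The number $\epsilon_0$ is the error scale obtained by pooling the whole network over the whole horizon. When all nodes share a constant task, \eqref{eq:oracle} with $i=j=0$ bounds the error of Algorithm~3 by $15\epsilon_0$.

\begin{theorem}[Price of self-tuning]
\label{th:price}
Assume model~\eqref{eq:model} and Assumption~\ref{as:cond}. Take any $\phi,\omega$ as in Assumption~\ref{as:tasks}, any node $k$, and any $r\ge\epsilon_0$ with $T_r\le2^K$. Consider the condition
\begin{equation}
\label{eq:price}
r^2Q_k(r)\ge L+\ln(r/\epsilon_0).
\end{equation}
\begin{enumerate}
\item[(i)] If~\eqref{eq:price} holds, the RMS error of Algorithm~3 at node $k$ is at most $95r$ for all deterministic tasks in $\cT(\phi,\omega)$.
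\item[(ii)] Suppose that~\eqref{eq:price} fails, and let $A\ge1$. Any estimate based on~\eqref{eq:cone} whose RMS error is at most $A\epsilon_0$ for zero tasks has RMS error at least $c\,r$ for some deterministic tasks in $\cT(\phi,\omega)$. The constant $c>0$ depends only on $A$ and $\kappa$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Write $Q=Q_k(r)$ and $t=r/\epsilon_0$.

(i) The set $\cU_k(r)$ is a hop ball of positive mass. Let $i$ be the least index for which $2^{-i}M$ does not exceed this mass. Choose $j$ so that $2^{K-j}$ is the largest power of two not exceeding $\lceil T_r\rceil$. The first three terms in~\eqref{eq:oracle} are then at most $3r$, $3r$ and $r$. Moreover, $2^{i+j}v_0\le4/Q\le4r^2/L$, so $i+j\le2+2\log_2t$. Consequently,
\[
\pi_{ij}^2\le\frac4Q\,\big(2L+8(i+j)\big)\le\frac{96\,(L+\ln t)}{Q}\le96r^2 .
\]
Since $\sqrt{v_0}\le r$, the error is at most $5(7+10)r+10r=95r$.

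(ii) With the functions~\eqref{eq:cutoff}, consider the tasks $\bw_\ell^\star(m)=\chi_\ell\tau_m\bu$, where $\bu\in\mathbb{R}^L$ is deterministic and $\|\bu\|\le r$. They lie in $\cT(\phi,\omega)$. For two values $\bu,\bu'$, the means of the data~\eqref{eq:cone} are at squared distance at most $\kappa Q\|\bu-\bu'\|^2$. Let $t_0=8\kappa A^2$.

Suppose first that $\ln t\le L$ or $t\le t_0$. Then $r^2Q\le(2+\ln t_0)L$. Let $a^2=r^2/(4\kappa(2+\ln t_0))$, and draw $\bu$ uniformly from $\{\pm a/\sqrt L\}^L$. Two values that differ in one sign give laws with Kullback--Leibler divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Each sign is therefore missed with probability at least $1/4$, and the MSD is at least $a^2/4$ for some $\bu$.

Otherwise, $r^2Q\le2\ln t$ and $t>t_0$. Take $\|\bu\|=r/\sqrt{2\kappa}$. Under zero tasks, the likelihood ratio of $\bu$ against $\boldsymbol{0}$ has second moment at most $\exp(\kappa Q\|\bu\|^2)\le t$. By the Cauchy--Schwarz inequality, the mean of the estimate under $\bu$ has norm at most $\sqrt t\,A\epsilon_0=Ar/\sqrt t\le\|\bu\|/2$. Its RMS error is thus at least $\|\bu\|/2$.
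\end{IEEEproof}

The first case of (ii) does not use the hypothesis on zero tasks. It shows that $r^2Q_k(r)<L$ forces an error of order $r$ even when $\phi$ and $\omega$ are known. The price of self-tuning is thus the additional term $\ln(r/\epsilon_0)$ in~\eqref{eq:price}. It affects only the constants when $L$ exceeds this logarithm.

\section{Illustrative examples}
\label{sec:examples}

In this section, $c$ and $C$ denote positive universal constants.

\subsection{Tuning the multitask recursion does not suffice}

Let $L=1$, $X_k=1$ and $\phi(x)=\omega(x)=\nu x$, with $\nu$ small. Take a line of $N\ge\nu^{-1/2}$ nodes with unit lengths. A node can average the data of its $\lfloor\nu^{-1/2}\rfloor$ nearest nodes over as many recent instants. This gives $\cE_k^2\le C\nu$ for all $k$, and Algorithm~1 attains this order.

Compare it with the multitask recursion of~\cite[Algorithm~3]{Chen2014}, in which we allow arbitrary step-sizes and asymmetric weights between neighbors:
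\begin{equation}
w_k(n)=w_k(n-1)+\mu_k[d_k(n)-w_k(n-1)]+\sum_\ell\rho_{k\ell}[w_\ell(n-1)-w_k(n-1)].
\end{equation}
Assume $\mu_k>0$, $\rho_{k\ell}\ge0$ and $\mu_k+\sum_\ell\rho_{k\ell}\le1$. We claim that for every such choice, some node has MSD at least $c\,\nu^{6/7}/\sqrt{\ln(1/\nu)}$ on the common ramp $w_\ell^\star(n)=\nu n$.

Let $\bB$ be the nonnegative transition matrix of the recursion. The output $w_k(n)$ gives weight $p(t,\ell)=[\bB^t]_{k\ell}\,\mu_\ell$ to $d_\ell(n-t)$, and these weights sum to one. Its MSD is
\[
\nu^2\Big(\sum_{t,\ell}t\,p(t,\ell)\Big)^2+\sum_{t,\ell}p(t,\ell)^2 .
\]
The stochastic matrix $\tilde\bB=\bB+\mathrm{diag}(\mu_k)$ is tridiagonal. On a closed communicating class it is therefore reversible, with a stationary law $\eta$. The Carne--Varopoulos inequality~\cite{Carne1985} states that, for $t\ge1$,
\[
[\tilde\bB^t]_{k\ell}\le2\,(\eta_\ell/\eta_k)^{1/2}\,e^{-h(k,\ell)^2/(2t)} .
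\]
Choose $k$ in this class with the largest $\eta_k$. Then $p(t,\ell)\le2e^{-h(k,\ell)^2/(2t)}$.

Let $T=\lceil\nu^{-4/7}\rceil$. If the mean of $t$ is at least $T/2$, the MSD is at least $\nu^{6/7}/4$. Otherwise, at least half of the weight lies on $t\le T$. For small $\nu$, the pairs with $t\le T$ and $h(k,\ell)>3\sqrt{T\ln T}$ carry weight at most $1/4$. So a weight of at least $1/4$ lies on at most $CT^{3/2}\sqrt{\ln T}$ pairs, and the Cauchy--Schwarz inequality proves the claim.

\subsection{Full self-tuning fails without conditioning}

Take two nodes joined by a link of length one, $L=2$, a small $s>0$, and
\[
\bX_1=\begin{pmatrix}s^{-2}&0\\0&1\end{pmatrix},\qquad
\bX_2=\begin{pmatrix}s^{-2}&s^{-1}\\0&0\end{pmatrix}.
\]
Node $1$ measures the first entry of its task with error $s^2$. For the second entry, consider two classes.
\begin{itemize}
\item Class A has $\phi(x)=x$ and $\omega(t)=s^2t$. Averaging the data of node $1$ over $\lceil s^{-4/3}\rceil$ instants gives $\cE_1\le Cs^{2/3}$.
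\item Class B has $\phi(x)=s^2x$ and $\omega(t)=st$. Using the first entry of $s[\bd_2(n-1)-\bd_1(n-1)]$ gives $\cE_1\le Cs$.
\end{itemize}
Let $g(m)=(s^{1/3}-s|n-m|)_+$. The tasks $\bw_1^\star=\boldsymbol{0}$, $\bw_2^\star=(sg,0)^\top$ belong to class A. The tasks $\bw_1^\star=\bw_2^\star=(0,g)^\top$ belong to class B. The data laws differ only in the second entry of $\bd_1$, and $\sum_{m\le n}g(m)^2\le2$. Their total variation distance is thus at most $1/\sqrt2$, while the two values of $\bw_1^\star(n)$ are $s^{1/3}$ apart. Any estimate has RMS error at least $cs^{1/3}$ in one of the two cases, and so exceeds the corresponding limit by a factor $cs^{-1/3}$. Theorem~\ref{th:scale} therefore does not extend to separately unknown spatial and temporal scales.

\subsection{Shortcuts create real conflicts}

Let $L=1$ and $\phi(x)=\omega(x)=x$. Consider linear strategies that send at most $b$ numbers per link and instant. For an integer $T\ge3$, take $2bT$ disjoint paths, each with $T$ links of length zero. One end of each path is a sensor with $X=1$, and we call the other end a client. No other node has data. Join all sensors to one hub, all clients to a second hub, and the two hubs to each other, by links of length $T$. Each client is three hops from its sensor, so its limit is at most $4$.

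Give the hubs zero tasks, and give path $i$ the task $u_i(1-|n-m|/T)_+$, with independent $u_i\sim\mathcal{N}(0,T^2)$. These tasks satisfy~\eqref{eq:class}. By time $n$, information about the $u_i$ can reach the clients only through the link between the hubs, and only during the last $T$ instants. Even if they are told all the noise values, the clients learn at most $bT$ linear functionals of $2bT$ independent variables. Some client therefore has RMS error at least $T/\sqrt2$. Hence Assumption~\ref{as:short} cannot be dropped for linear strategies of bounded bandwidth.

\section{Conclusion and perspectives}
\label{sec:conclusion}

For linear Gaussian measurements and in the absence of shortcuts, a multitask network need not favor some nodes at the expense of others, beyond a constant factor. Two vectors per link bring every node within this factor of what it could achieve with the whole network at its service, even if it cannot identify its task alone. With equal link lengths and well-conditioned measurements, nodes can also select their range of cooperation and their step-size, at a logarithmic price that cannot be avoided.

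Our constants are large, and the best universal factor is unknown. The trees are designed offline for a fixed topology and the messages are real-valued, so link failures and quantization remain to be studied. Algorithm~3 exploits an unknown cluster only through the balls that it contains, and does not recover its boundary. Finally, our guarantees concern the total MSD of each node. It is open whether a node can be near-optimal in every direction of the parameter space at a comparable communication cost.

\end{document}
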